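# An Accelerated Half-Space Projection Method for Nonconvex Finite-Sum Problems with Group Sparse Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Group sparse regularization is a standard tool for selecting features and pruning neural networks, but its kinks obstruct the acceleration techniques of smooth nonconvex optimization. For an average of $N$ losses, the half-space method `AdaHSPG+` of Dai, Chen, Wang and Robinson comes with an asymptotic statement only. The best dimension-free bound known to us for reaching a subgradient of norm $\varepsilon$ is $O(N+\sqrt N\varepsilon^{-2})$. This paper presents a half-space method, `AccHSPG`, that improves the exponent when the average loss has a Lipschitz Hessian. For small $\varepsilon$ it uses $\tilde O(N^{3/4}\varepsilon^{-7/4})$ component values and gradients for groups of any size, and $O(N\varepsilon^{-3/2})$ for groups of bounded size, including the $\ell_1$ norm. If the loss is bounded below, neither bound depends on the number of variables or of groups. No convexity, bounded iterates or non-degeneracy is assumed. The first bound is optimal in $N$ and $\varepsilon$ up to logarithms, and no improvement over $\sqrt N\varepsilon^{-2}$ is possible under Lipschitz gradients alone.

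## 1 Introduction

Penalizing the Euclidean norms of groups of parameters lets a training algorithm remove whole features, neurons or filters. The penalty is nonsmooth exactly where a group vanishes. Fast methods for smooth nonconvex problems rely on a quadratic model that stays accurate over many gradient steps, and such a model fails when a group enters or leaves the support. We show that one half-space constraint per undecided group repairs the model.

### 1.1 Problem Formulation

We consider

$$\min_{x\in\mathbb R^n}\ \psi(x):=f(x)+r(x),\qquad f:=\frac1N\sum_{i=1}^N f_i,\qquad r(x):=\sum_{g\in\mathcal G}\lambda_g\|[x]_g\|, \tag{1}$$

where $\mathcal G$ partitions the variables, $\lambda:=\min_g\lambda_g>0$, and the $f_i$ are smooth and possibly nonconvex. An *oracle call* returns $(f_i(x),\nabla f_i(x))$ for one pair $(i,x)$. A point is *$\varepsilon$-stationary* if $\operatorname{dist}(0,\partial\psi(x))\le\varepsilon$, where $\partial\psi=\nabla f+\partial r$.

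### 1.2 Literature review

Half-space projections for (1) were introduced by Chen et al. (2020). Dai et al. (2023) combined them with `Prox-SVRG` to obtain `AdaHSPG+`. Their main result, Theorem 3.7, states that the expected proximal gradient residual has limit inferior zero, assuming bounded iterates and diminishing step sizes. They conjecture that variance reduction inside the half-space step could yield a complexity bound.

Recursive variance reduction (Nguyen et al., 2017) gives $O(N+\sqrt N\varepsilon^{-2})$ oracle calls for every convex regularizer (Wang et al., 2019; Pham et al., 2020). This is optimal under Lipschitz gradients (Peng et al., 2026). When $r=0$ and the Hessian is Lipschitz, the exponent improves to $7/4$ (Carmon et al., 2017; Li & Lin, 2023). The corresponding finite-sum rate is $\tilde O(N^{3/4}\varepsilon^{-7/4})$ (Agarwal et al., 2017), which Zhou (2026) proved optimal.

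Less is known in the presence of kinks. For general constrained and composite problems, a recent preprint (arXiv:2612.32206) reports an $\Omega(\varepsilon^{-2})$ barrier for deterministic methods despite higher-order smoothness. The Newton-CG methods of Xie & Wright (2024) for bounds and of Zhu (2025) for the $\ell_1$ norm obtain their fast rates for optimality conditions that are scaled or relaxed on small variables. The LUR framework (arXiv:2612.12556) transfers unconstrained rates to inequality-constrained problems. The constraints $\|[x]_g\|\le t_g$ associated with (1) are nonsmooth at zero groups, and we know of no way to deduce our bounds from that framework.

The closest result for our stationarity measure is due to Doikov & Grapiglia (2023). Their finite-difference cubic Newton method handles composite problems with $O(n+\sqrt n\,\varepsilon^{-3/2})$ full gradients. This bound grows with the number of variables.

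### 1.3 Our contributions

- **Dimension-free rates below $\varepsilon^{-2}$.** We prove the bounds $\tilde O(N^{3/4}\varepsilon^{-7/4})$ and $O(N\varepsilon^{-3/2})$ for the unrelaxed measure $\operatorname{dist}(0,\partial\psi)$ (Theorem 3.9). To our knowledge, these are the first such bounds for (1) that are independent of $n$.
- **A second-order half-space model.** We approximate (1) by a quadratic over a product of half-spaces (Lemma 3.4). Its error is controlled by the weights $\lambda_g$, however small the nonzero groups are. Minimizing it approximately requires one new linear solve per step, and one reusable solve per undecided group.
- **Optimality.** We transfer the known smooth lower bounds to (1). They show that $N^{3/4}\varepsilon^{-7/4}$ cannot be improved beyond logarithms, and that some assumption beyond Lipschitz gradients is necessary (Theorem 3.10).

Several tools are borrowed. We use the normal map of Robinson (1992), a merit function of the type in Ouyang & Milzarek (2024) and Qiu et al. (2023), and the forward-backward envelope of Patrinos & Bemporad (2013). Reusing curvature information follows Doikov et al. (2023). Our linear solver either succeeds or exposes negative curvature, as in Carmon et al. (2017) and Royer et al. (2020), at the cost known from Garber et al. (2016) and Allen-Zhu (2018). Lemma 3.8 adapts a counting argument used for Lasso supports (Bickel et al., 2009).

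### 1.4 Preliminaries and notations

Norms are Euclidean or spectral, $a_\pm:=\max\{\pm a,0\}$, and $g_{\max}:=\max_g|g|$. The residual used by Dai et al. (2023) is $\mathbf s(x;\eta):=\mathbf{Prox}_{\eta r}(x-\eta\nabla f(x))-x$. Since $x=\mathbf{Prox}_{\eta r}(x+\eta\xi)$ for every $\xi\in\partial r(x)$, nonexpansiveness gives

$$\|\mathbf s(x;\eta)\|\le\eta\operatorname{dist}(0,\partial\psi(x)). \tag{2}$$

Let $L$, $\Delta$ and $\rho$ be the constants of Assumptions 3.1–3.3 below, and put

$$\bar\rho:=\rho+48L^2/\lambda .$$

Multiplying $\psi$ and $\varepsilon$ by a positive constant leaves all our complexity bounds unchanged. **In the algorithms and lemmas we therefore normalize $L=1/2$**, so that $\bar\rho=\rho+12/\lambda$.

Write $T:=\mathbf{Prox}_r$ and $a_g(z):=\|[z]_g\|-\lambda_g$. Then $[T(z)]_g=a_g(z)_+[z]_g/\|[z]_g\|$, read as zero when $[z]_g=0$. The normal map and the merit function are

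$$\Gamma(z):=\nabla f(T(z))+z-T(z)\in\partial\psi(T(z)),\qquad V(z):=\psi(T(z))+\tfrac19\|\Gamma(z)\|^2 .$$

## 2 `AccHSPG` Algorithm

The method switches between two steps. A proximal gradient step is taken while the normal map is large. Otherwise a half-space step is taken, using a model built at an *anchor* $\bar z$. The anchor is kept until the iterates have moved away from it.

### 2.1 Main algorithm

Given $\varepsilon>0$ and an integer $p\ge1$, set

$$\gamma:=4\sqrt{p\bar\rho\varepsilon},\qquad \delta:=\frac{\varepsilon}{8\gamma},\qquad R:=4p\delta,\qquad \zeta:=\frac{\gamma^2}{12\sqrt p}. \tag{3}$$

**Algorithm 1** `AccHSPG`.

Set $z_1\leftarrow x_0-\nabla f(x_0)$. For $k=1,2,\dots$:

1. Set $x_k\leftarrow T(z_k)$. If $\|\Gamma(z_k)\|\le\varepsilon$, **return** $x_k$.
2. If $\|\Gamma(z_k)\|>\delta$, set $y_k\leftarrow x_k$ and go to line 5.
3. If there is no anchor yet, or if $\|z_k-\bar z\|>p\delta$, set $\bar z\leftarrow z_k$.
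4. Obtain $w_k$ from Algorithm 2 at $z=z_k$, and set $y_k\leftarrow x_k+Sw_k$.
5. Set $z_{k+1}\leftarrow y_k-\nabla f(y_k)$.

### 2.2 A second-order half-space step

**The model.** A group is *frozen* if $a_g(\bar z)<-R$, and *live* otherwise. The undecided groups are

$$\mathcal I^{\tt HS}:=\{g\in\mathcal G: |a_g(\bar z)|\le R\}.$$

For a live group let $u_g:=[\bar z]_g/\|[\bar z]_g\|$, padded with zeros when used in $\mathbb R^n$, and let $\sigma_g:=a_g(\bar z)_+/\|[\bar z]_g\|\in[0,1)$. Define a block-diagonal matrix $S$ with zero blocks on frozen groups and blocks

$$u_gu_g^T+\sqrt{\sigma_g}\,(I-u_gu_g^T)$$

on live groups. With $\bar x:=T(\bar z)$, put

$$A:=S\nabla^2f(\bar x)S+I-S^2 .$$

Since $0\preceq S\preceq I$ and $L=1/2$, we have $\|A\|\le1$. The Hessian is never queried. For $\tau>0$, the vector

$$\tau^{-1}S\big(\nabla f(\bar x+\tau Sw)-\nabla f(\bar x)\big)+(I-S^2)w$$

is within $\rho\tau\|w\|^2/2$ of $Aw$. Thus a *product* with $A$, to any prescribed accuracy, costs $O(N)$ oracle calls.

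Let $\mathcal L$ be the space of vectors supported on live groups. At the current point $z$, define

$$c:=\sum_{g\in\mathcal I^{\tt HS}}a_g(z)_-u_g,\qquad b:=S\Gamma(z)+c,\qquad q(w):=b^Tw+\tfrac12w^TAw,$$

$$C:=\{w\in\mathcal L:\ u_g^Tw\ge-a_g(z)_+\ \text{ for all }g\in\mathcal I^{\tt HS}\}.$$

The model problem is to minimize $q$ over $C$, and its residual is

$$\chi(w):=\|w-\mathbf{Proj}_C(w-\nabla q(w))\| .$$

Geometrically, $T$ switches group $g$ off on a sphere of radius $\lambda_g$. The model replaces this sphere locally by a hyperplane.

**The subspace.** Let $U$ have the orthonormal columns $u_g$, $g\in\mathcal I^{\tt HS}$. Let $\Pi$ be the orthogonal projector onto $\mathcal N:=\{w\in\mathcal L:U^Tw=0\}$, and let $K:=\Pi(A+2\gamma I)$ act on $\mathcal N$. A *witness* is a nonzero $y\in\mathcal N$ with $y^TKy\le\gamma\|y\|^2$.

A subspace $W\subseteq\mathcal N$ is *adequate* if it contains a witness, or if for each

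$$v\in\{\Pi b/\delta\}\cup\{\Pi Au_g:g\in\mathcal I^{\tt HS}\} \tag{4}$$

it contains a vector $y$ with $\|Ky-v\|\le2\zeta$. We use one of two choices.

- **Option I.** Approximate each vector in (4) within $\zeta$ by a vector of $\mathcal N$, and apply the routine `Solve` of Lemma 3.7 to it. Let $W$ be the span of the outputs.
- **Option II.** Take $W=\mathcal N$. This is adequate because $K$ is invertible when no witness exists.

Put $E:=W\oplus\operatorname{range}U$. Compute products with $A$ on an orthonormal basis of $E$, compress them to $E$, and symmetrize. With sufficiently accurate products, this gives a symmetric operator $\tilde A$ on $E$ within $\zeta$ of the compression of $A$. Set

$$\tilde q(w):=b^Tw+\tfrac12w^T\tilde Aw+\gamma\|w\|^2\qquad(w\in E).$$

Only the first vector in (4) changes while the anchor is fixed. All other solves and products are stored and reused.

**Algorithm 2** Half-space step.

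1. If some unit $v\in W$ satisfies $v^T\tilde Av\le-3\gamma/4$, **return** $w=\pm\delta v$, with the sign chosen so that $b^Tw\le0$.
2. Otherwise start from $w=0$ and repeat:
   - (a) Move $w$ along a segment to the minimizer of $\tilde q$ over $w+W$.
   - (b) Compute $w^+:=\mathbf{Proj}_C(w-\frac12UU^T\nabla\tilde q(w))$. If $\|w^+-w\|\le\gamma\delta/4$, **return** $w$. Otherwise move along a segment to $w^+$.
3. During these moves, **return** the first point at which $\|w\|=\delta$ or $\tilde q(w)=-\gamma\delta^2$.

Algorithm 2 makes no oracle calls. In the setting of Theorem 3.9, it works in dimension at most $2p+1$.

### 2.3 A Prox-SARAH step

Variance reduction enters the half-space step through `Solve`, whose basic operation is the following version of proximal `SARAH`. Let $\Phi=F+h$, where $F=\frac1N\sum_iF_i$ satisfies Assumption 3.1 with constant $\ell$, and $h$ is proper, closed and convex.

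**Algorithm 3** `Prox-SARAH` step from $x_0\in\operatorname{dom}h$ with tolerance $\varepsilon'$.

Set $m:=\lceil\sqrt N\rceil$ and $\Theta:=m\varepsilon'^2/(16\ell^2)$.

1. Set $v_0\leftarrow\nabla F(x_0)$.
2. For $t=0,1,\dots$, set $x_{t+1}\leftarrow\mathbf{Prox}_{h/(2\ell)}(x_t-v_t/(2\ell))$ and $D_t:=x_{t+1}-x_t$. Leave the loop if $\sum_{s\le t}\|D_s\|^2>\Theta$ or $t=m-1$. Otherwise draw $2m$ independent uniform indices $i$, and obtain $v_{t+1}$ by adding to $v_t$ the average of $\nabla F_i(x_{t+1})-\nabla F_i(x_t)$ over them.
3. If the last iterate has decreased $\Phi$ by at least $m\varepsilon'^2/(32\ell)$, **return** it.
4. Let $D_t$ be a shortest step. If $\|\nabla F(x_{t+1})-v_t-2\ell D_t\|\le\varepsilon'$, **return** $x_{t+1}$. Otherwise restart from line 1 with fresh samples.

## 3 Convergence Analysis

We state the results here and prove them in Appendix A.

**Assumption 3.1.** Each $f_i$ is differentiable, and $\frac1N\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2$ for all $x,y$.

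**Assumption 3.2.** The initial gap satisfies $\psi(x_0)-\inf\psi\le\Delta<\infty$.

**Assumption 3.3.** The average $f$ has a $\rho$-Lipschitz Hessian.

The first two assumptions follow from those of Dai et al. (2023). The third is additional and places no condition on the individual losses.

Except in Lemma 3.6, the lemmas use all three assumptions, the normalization $L=1/2$, and $\gamma\le1/4$. By (3),

$$\theta:=\bar\rho R=\gamma/32,\qquad \delta\le R\le\lambda/4,\qquad \zeta\le\gamma/4 . \tag{5}$$

The first lemma says that the model predicts both the merit function and the residual, even when the support changes.

**Lemma 3.4.** *Suppose $\|z-\bar z\|\le p\delta$, $\|\Gamma(z)\|\le\delta$, $w\in C$ and $\|w\|\le\delta$. Put $x=T(z)$, $y=x+Sw$ and $z^+=y-\nabla f(y)$. Then*

$$\|z^+-z\|\le\tfrac52\delta,\qquad V(z^+)\le\psi(x)+q(w)+\tfrac18\gamma\delta^2,\qquad\|\Gamma(z^+)\|\le\tfrac32\chi(w)+\gamma\delta .$$

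**Lemma 3.5.** *If $|\mathcal I^{\tt HS}|\le p$ and $W$ is adequate, Algorithm 2 stops within $1+16/\gamma$ passes. Its output satisfies $w\in C$, $\|w\|\le\delta$, and*

$$q(w)\le-\gamma\delta^2/4\qquad\text{or}\qquad\chi(w)\le4\gamma\delta .$$

Hence a half-space step either lowers $V$ by $\gamma\delta^2/8$ or produces an $\varepsilon$-stationary point. The next two lemmas bound its cost.

**Lemma 3.6.** *Algorithm 3 uses $O(N)$ component evaluations in expectation. Its output $x'$ satisfies*

$$\Phi(x')\le\Phi(x_0)-\frac{\sqrt N\varepsilon'^2}{32\ell}\qquad\text{or}\qquad\operatorname{dist}(0,\partial\Phi(x'))\le\varepsilon' .$$

**Lemma 3.7.** *There is a routine `Solve` that, given $v\in\mathcal N$ with $\|v\|\le2$, returns a witness or a vector $y\in\mathcal N$ with $\|Ky-v\|\le\zeta$. Its expected number of oracle calls is $O\big((N+N^{3/4}\gamma^{-1/2})\log^2(1/\zeta)\big)$.*

The number of live groups is controlled by

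$$p_\star:=\min\left\{|\mathcal G|,\ 1+\left\lfloor\frac{8L(\psi(x_0)-\inf f)}{\lambda^2}\right\rfloor\right\},$$

with $p_\star:=|\mathcal G|$ if $f$ is unbounded below.

**Lemma 3.8.** *If $\|\Gamma(\bar z)\|\le\delta$ and $\psi(\bar x)\le\psi(x_0)$, then at most $p_\star$ groups are live.*

We can now give the main result. It is stated for general $L$, and its hidden constants are universal.

**Theorem 3.9.** *Let Assumptions 3.1–3.3 hold, let $0<\varepsilon\le L^2/(64p\bar\rho)$, and put*

$$M_\varepsilon:=p+\frac{\sqrt{p\bar\rho}\,\Delta}{\varepsilon^{3/2}} .$$

*(i) If $p\ge p_\star$, Algorithm 1 with Option I returns an $\varepsilon$-stationary point with probability one. Its expected number of oracle calls is*

$$O\left(M_\varepsilon\left(N+\frac{N^{3/4}L^{1/2}}{(p\bar\rho\varepsilon)^{1/4}}\right)\log^2\frac{L^2}{\bar\rho\varepsilon}\right).$$

*(ii) If $p\ge g_{\max}p_\star$, Algorithm 1 with Option II is deterministic and returns an $\varepsilon$-stationary point after $O(NM_\varepsilon)$ oracle calls.*

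*In particular, for $\varepsilon\le\min\{L^2/(64Np\bar\rho),\,(\bar\rho\Delta^2/p)^{1/3}\}$, the two bounds are*

$$O\left(\frac{N^{3/4}L^{1/2}(p\bar\rho)^{1/4}\Delta}{\varepsilon^{7/4}}\log^2\frac{L^2}{\bar\rho\varepsilon}\right)\qquad\text{and}\qquad O\left(\frac{N\sqrt{p\bar\rho}\,\Delta}{\varepsilon^{3/2}}\right). \tag{6}$$

Up to the logarithm, the bounds in (6) equal the previous rate $\sqrt NL\Delta/\varepsilon^2$ multiplied by $(Np\bar\rho\varepsilon/L^2)^{1/4}$ and $(Np\bar\rho\varepsilon/L^2)^{1/2}$, respectively. Both factors tend to zero with $\varepsilon$.

For a nonnegative loss, $p_\star\le1+8L\psi(x_0)/\lambda^2$. This number is known in advance and involves neither $n$ nor $|\mathcal G|$. With a fixed $\ell_1$ penalty, part (ii) therefore gives a dimension-free exponent of $3/2$, below the optimal exponent $7/4$ of the unregularized problem.

If $\varepsilon$ is large or Assumption 3.3 is unavailable, one can repeat Algorithm 3 on $\Phi=\psi$. By Lemma 3.6, this recovers the known bound $O(N+\sqrt NL\Delta/\varepsilon^2)$. The next theorem shows that this fallback and part (i) are both sharp.

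**Theorem 3.10.** *There are universal constants $c_0,C_0,\pi_0>0$ such that the following hold for instances of (1) of arbitrary dimension with a single group of weight $\lambda$.*

*(i) Let $N\ge C_0$ and $\varepsilon^2\le c_0L\Delta$. A randomized method that finds an $\varepsilon$-stationary point with probability at least $1-\pi_0$ under Assumptions 3.1–3.2 needs a budget of $\Omega(N+\sqrt NL\Delta/\varepsilon^2)$ calls.*

*(ii) Let $\lambda\ge L^2/\rho$, $\varepsilon\le c_0L^2/(N\rho)$ and $\sqrt\rho\,\Delta\varepsilon^{-3/2}\ge C_0$. A randomized method that succeeds with probability at least $2/3$ under Assumptions 3.1–3.3 needs a budget of $\Omega(N^{3/4}L^{1/2}\rho^{1/4}\Delta\varepsilon^{-7/4})$ calls.*

In part (ii) we have $p_\star=1$ and $\bar\rho\le49\rho$. Markov's inequality turns our expected cost into a fixed budget, so the first bound in (6) is matched up to its logarithmic factor.

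*Remark* 3.11 (`AccHSPG` versus `AdaHSPG+`). Run our method with tolerances $\varepsilon_j=2^{-j}\varepsilon_0$. By (2), its outputs satisfy $\|\mathbf s(x^j;\eta)\|\le\eta\varepsilon_j$ almost surely. The limit inferior in Theorem 3.7 of Dai et al. (2023) thus becomes a limit with an explicit rate, without bounded iterates or diminishing step sizes. The complexity bound they asked for is obtained for a redesigned half-space step.

Some change is needed, because their theorem fails for their algorithm as written. That algorithm updates a group only if $\|[x]_g\|\ge\kappa\|\nabla_g\psi_{\mathcal B}(x)\|$ for the sampled batch $\mathcal B$. Take

$$f_{1,2}(x)=\tfrac12(x-2-1/\kappa)^2\pm3x/\kappa,\qquad r(x)=|x|,\qquad x_0=1,$$

with their admissible parameters $m_p=b=1$, so that inner batches have size one. Since $\psi'(1)=-1/\kappa$, the full-batch test passes and the half-space step is selected. The sampled derivatives are $2/\kappa$ and $-4/\kappa$, so every inner test fails. Hence $x_k=1$ and $\|\mathbf s(x_k;\eta)\|=\eta/\kappa$ for all $k$, although all their assumptions hold.

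## 4 Conclusion

Near the sphere on which its proximal map switches off, a group norm behaves like a quadratic with one half-space constraint. This observation brings the optimal smooth finite-sum rate to group sparse problems, and it gives a faster rate when the groups are small. The improvements apply at high accuracy and assume known problem constants and exact arithmetic. We report no experiments. It remains open whether the dependence on $p$ and $\lambda$, and the exponent $3/2$ for bounded groups, are optimal.

## A Proofs

### A.1 Proof of Lemma 3.4

We need two auxiliary facts. Define the Moreau envelope and the forward-backward envelope by

$$e_r(z):=\min_{x'}\{r(x')+\tfrac12\|x'-z\|^2\},$$

$$\begin{aligned}\varphi(y)&:=\min_{x'}\{f(y)+\nabla f(y)^T(x'-y)+\tfrac12\|x'-y\|^2+r(x')\}\\&\ =f(y)-\tfrac12\|\nabla f(y)\|^2+e_r(y-\nabla f(y)).\end{aligned}$$

Recall that $\nabla e_r(z)=z-T(z)$.

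**Lemma A.1.** *For any $y$, let $z^+=y-\nabla f(y)$ and $x^+=T(z^+)$. Then $\|\Gamma(z^+)\|\le\frac32\|x^+-y\|$ and $V(z^+)\le\varphi(y)\le\psi(y)$.*

*Proof.* The first claim follows from $\Gamma(z^+)=\nabla f(x^+)-\nabla f(y)+y-x^+$ and $L=1/2$. The point $x^+$ attains the minimum defining $\varphi(y)$, so smoothness gives

$$\psi(x^+)\le\varphi(y)-\tfrac14\|x^+-y\|^2\le\varphi(y)-\tfrac19\|\Gamma(z^+)\|^2 .$$

Taking $x'=y$ gives $\varphi(y)\le\psi(y)$. ∎

**Lemma A.2.** *Let $\hat T(h):=S\,\mathbf{Proj}_C(Sh-c)$. If $z$ and $z+h$ are within $R$ of $\bar z$, then*

$$\|T(z+h)-T(z)-\hat T(h)\|\le\frac{12R}{\lambda}\|h\|\le\theta\|h\| .$$

*Proof.* It suffices to argue group by group. On a frozen group all three terms vanish.

Fix a live group and drop its index. Put $\nu:=\|\bar z\|\ge3\lambda/4$, $a:=a_g(z)$ and $a':=a_g(z+h)$. Computing the projection gives

$$\hat T(h)=tu+\sigma(I-uu^T)h,\qquad t=\begin{cases}(a+u^Th)_+-a_+,&g\in\mathcal I^{\tt HS},\\ u^Th,&\text{otherwise.}\end{cases}$$

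In the second case $a$ and $a'$ are both positive.

For $s\in[0,1]$ let $z_s:=z+sh$ and $u_s:=z_s/\|z_s\|$. Then $\|z_s\|\ge\nu-R\ge\lambda/2$ and $\|u_s-u\|\le2R/\nu$. Differentiating $u_s$ in $s$ gives

$$T(z+h)-T(z)=(a'_+-a_+)u_1+\int_0^1\frac{a_+}{\|z_s\|}(I-u_su_s^T)h\,ds. \tag{7}$$

Since $a'-a=\int_0^1u_s^Th\,ds$, in both cases $|a'_+-a_+-t|\le(2R/\nu)\|h\|$. Also $|a'_+-a_+|\le\|h\|$. The first term of (7) is therefore within $(4R/\nu)\|h\|$ of $tu$.

For the integral, use $\sigma\nu=a_g(\bar z)_+$ to get

$$\left|\frac{a_+}{\|z_s\|}-\sigma\right|\le\frac{|a_+-\sigma\nu|+\sigma\big|\nu-\|z_s\|\big|}{\|z_s\|}\le\frac{4R}{\lambda}.$$

Moreover, $\|u_su_s^T-uu^T\|\le\|u_s-u\|\le2R/\nu$. So the integral is within $(4R/\lambda+2R/\nu)\|h\|$ of $\sigma(I-uu^T)h$. The total coefficient is $6R/\nu+4R/\lambda\le12R/\lambda$. ∎

*Proof of Lemma 3.4.* Write $\xi:=z-x$, $d:=Sw$, $h:=z^+-z$ and $H:=\nabla^2f(\bar x)$. Then

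$$h=d-\nabla f(y)-\xi=d-\Gamma(z)-(\nabla f(y)-\nabla f(x)). \tag{8}$$

Hence $\|h\|\le\frac52\delta$, and the segment $[z,z^+]$ lies within $R$ of $\bar z$. As $T$ is nonexpansive, $[x,y]$ lies within $(p+1)\delta\le R$ of $\bar x$. Since $\rho R\le\theta$,

$$\|\nabla f(y)-\nabla f(x)-Hd\|\le\theta\delta,\qquad f(y)\le f(x)+\nabla f(x)^Td+\tfrac12d^THd+\tfrac12\theta\delta^2. \tag{9}$$

*The merit function.* Define

$$\hat e(h):=\min_{w'\in C}\left\{\tfrac12\|Sw'-h\|^2+\tfrac12w'^T(I-S^2)w'+c^Tw'\right\}.$$

Completing the square shows that

$$\hat e(h)=\tfrac12\|h\|^2-\tfrac12\|Sh-c\|^2+\tfrac12\operatorname{dist}^2(Sh-c,C),$$

so $\nabla\hat e(h)=h-\hat T(h)$. We have $c^Tw'\ge0$ on $C$, because $a_g(z)_->0$ forces $a_g(z)_+=0$. Thus $\hat e(0)=0$.

Integrate Lemma A.2 along $[z,z+h]$, and use $e_r(z)=r(x)+\frac12\|\xi\|^2$ and $\nabla e_r(z)=\xi$. This gives

$$e_r(z+h)\le r(x)+\tfrac12\|\xi\|^2+\xi^Th+\hat e(h)+\tfrac12\theta\|h\|^2 .$$

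By (8),

$$-\tfrac12\|\nabla f(y)\|^2=-\tfrac12\|d-h\|^2+\xi^T(d-h)-\tfrac12\|\xi\|^2 .$$

Add these two relations and bound $\hat e(h)$ by taking $w'=w$:

$$\varphi(y)\le f(y)+r(x)+\xi^Td+\tfrac12w^T(I-S^2)w+c^Tw+\tfrac12\theta\|h\|^2 .$$

By (9), the right side is at most $\psi(x)+q(w)+4\theta\delta^2$. Lemma A.1 and $\theta=\gamma/32$ give the bound on $V(z^+)$.

*The residual.* By (8) and (9), $Sh-c$ is within $\theta\delta$ of $w-\nabla q(w)$. Lemma A.2 then gives

$$\begin{aligned}\|T(z^+)-y\|&=\|T(z+h)-T(z)-Sw\|\\&\le\theta\|h\|+\|\mathbf{Proj}_C(Sh-c)-w\|\le\chi(w)+\tfrac72\theta\delta .\end{aligned}$$

Lemma A.1 completes the proof. ∎

### A.2 Proof of Lemma 3.5

If line 1 returns, then $w\in\mathcal N\subseteq C$ and

$$q(w)\le\tfrac12\delta^2(-3\gamma/4+\zeta)\le-\gamma\delta^2/4 .$$

Otherwise $\tilde q$ is strongly convex along $W$, and

$$v^TKv>\gamma\|v\|^2\qquad\text{for all }v\in W\setminus\{0\}. \tag{10}$$

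In particular, $W$ contains no witness.

All moves stay in $E\cap C$, and $\tilde q$ does not increase along a move of type (a). The gradient of $\tilde q$ is Lipschitz with constant $1+\zeta+2\gamma\le2$. In a move of type (b), $D:=w^+-w$ lies in $\operatorname{range}U$, and the projection inequality gives $\nabla\tilde q(w)^TD\le-2\|D\|^2$. Therefore

$$\tilde q(w+sD)\le\tilde q(w)-s\|D\|^2\qquad(0\le s\le1).$$

Thus $\tilde q\le0$ along the whole path, and each completed pass lowers it by more than $\gamma^2\delta^2/16$. Line 3 then limits the number of passes to $1+16/\gamma$. In either of its stopping cases,

$$q(w)\le\tilde q(w)-\gamma\|w\|^2+\tfrac12\zeta\delta^2\le-\gamma\delta^2+\tfrac12\zeta\delta^2\le-\gamma\delta^2/4 .$$

It remains to consider a return from (b). Let $\vartheta:=\nabla q(w)+2\gamma w\in\mathcal L$. Its projection onto $E$ is within $\zeta\delta$ of $\nabla\tilde q(w)$. By the preceding move (a), its projection onto $W$ has norm at most $\zeta\delta$.

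Write $w=Ut+w'$ with $w'\in W$. By adequacy, $W$ contains approximate solutions $y_0$ and $y_g$ for the vectors in (4). Put $w'':=w'+\delta y_0+\sum_gt_gy_g\in W$. Then

$$\Pi\vartheta=\Pi b+\sum_gt_g\Pi Au_g+Kw'=Kw''+e,\qquad\|e\|\le2\zeta(\delta+\|t\|_1)\le4\sqrt p\,\zeta\delta .$$

Taking the inner product with $w''$ and using (10) gives $\|w''\|\le5\sqrt p\,\zeta\delta/\gamma$. Since $\|K\|\le2$ and $\gamma\le1/4$,

$$\|\Pi\vartheta\|\le11\sqrt p\,\zeta\delta/\gamma\le\gamma\delta .$$

Doubling a projected gradient step size at most doubles the length of the step. The stopping test therefore gives

$$\|w-\mathbf{Proj}_C(w-UU^T\nabla\tilde q(w))\|\le\gamma\delta/2 .$$

Finally, $\nabla q(w)=UU^T\vartheta+\Pi\vartheta-2\gamma w$. Nonexpansiveness yields

$$\chi(w)\le\tfrac12\gamma\delta+\zeta\delta+\gamma\delta+2\gamma\delta\le4\gamma\delta .\qquad∎$$

### A.3 Proof of Lemma 3.6

The vector tested in line 4 belongs to $\partial\Phi(x_{t+1})$, so any output has the stated property. One trial costs $O(N+m^2)=O(N)$ evaluations. It suffices to show that a trial returns with probability at least $1/2$.

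Let $t_*$ be the last loop index, which is a stopping time, and let $e_t:=v_t-\nabla F(x_t)$. The stopped sequence $e_{\min\{t,t_*\}}$ is a martingale starting at zero. Mean-square smoothness gives

$$\mathbb E\|e_{t_*}\|^2\le\frac{\ell^2}{2m}\,\mathbb E\sum_{t<t_*}\|D_t\|^2\le\frac{\ell^2\Theta}{2m}=\frac{\varepsilon'^2}{32}.$$

By Doob's inequality, $\max_{t\le t_*}\|e_t\|\le\varepsilon'/4$ with probability at least $1/2$. Assume this event.

Proximal optimality and smoothness give

$$\Phi(x_{t+1})\le\Phi(x_t)-\tfrac32\ell\|D_t\|^2-e_t^TD_t\le\Phi(x_t)-\ell\|D_t\|^2+\frac{\|e_t\|^2}{2\ell}.$$

If $\sum_{t\le t_*}\|D_t\|^2>\Theta$, the total decrease is at least $\ell\Theta-m\varepsilon'^2/(32\ell)=m\varepsilon'^2/(32\ell)$, and line 3 returns.

Otherwise all $m$ steps were taken, and the shortest satisfies $\|D_t\|\le\varepsilon'/(4\ell)$. The vector in line 4 then has norm at most $3\ell\|D_t\|+\|e_t\|\le\varepsilon'$. ∎

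### A.4 Proof of Lemma 3.7

All vectors below lie in $\mathcal N$, and the routine stops as soon as it detects a witness. Put $\beta:=N^{-1/2}$. For $B\in\{K,K+\beta I\}$, a *halving routine* takes a unit vector $v$ and returns a witness or a vector $y$ with $\|By-v\|\le1/2$.

**Step 1: refinement.** A halving routine solves $By=v$ to any accuracy $\zeta'$. Starting from $y=0$, compute the residual within $\zeta'/6$, apply the routine to its normalization, and add the rescaled output to $y$. (A zero computed residual needs no update.) The true residual norms satisfy $\varrho_{j+1}\le\varrho_j/2+\zeta'/4$. Hence $O(\log(2+\|v\|/\zeta'))$ calls and products suffice.

**Step 2: halving for $K+\beta I$ at expected cost $O(N)$.** On $\mathcal N$ define

$$F_i(y):=f_i(\bar x+Sy)+\tfrac12y^T(I-S^2+2\gamma I)y .$$

Their average $F$ has a $\rho$-Lipschitz Hessian with $\nabla^2F(0)=K$, and Assumption 3.1 holds with constant $2$. The rescaled function

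$$F^\tau(y):=\tau^{-2}\big(F(\tau y)-F(0)-\tau\nabla F(0)^Ty\big)$$

is a finite sum with the same constant, and $\|\nabla F^\tau(y)-Ky\|\le\rho\tau\|y\|^2/2$.

Let $\varrho:=2/\beta$. Choose $\tau$ so that this error is at most $1/4$ on the ball $\|y\|\le\varrho$. On that ball, $|F^\tau(y)-\frac12y^TKy|\le\varrho/4$.

Let $\Phi$ be $F^\tau(y)+\frac\beta2\|y\|^2-v^Ty$ plus the indicator of the ball. Starting at zero, repeat Algorithm 3 with $\ell=3$ and $\varepsilon'=1/4$ until it certifies stationarity or $\Phi(y)\le-2\varrho$. Each other call lowers $\Phi$ by at least $\sqrt N/1536$. Since $2\varrho=4\sqrt N$, there are $O(1)$ calls. Three outcomes are possible.

- If $\Phi(y)\le-2\varrho$, then $\frac12y^T(K+\beta I)y\le-2\varrho+\varrho/4+\varrho<0$. So $y$ is a witness.
- If $y$ is $\frac14$-stationary and $\|y\|<\varrho$, then $\|(K+\beta I)y-v\|\le1/2$, as required.
- If $y$ is $\frac14$-stationary and $\|y\|=\varrho$, then $\|(K+\beta I)y-v+\mu y\|\le1/2$ for some $\mu\ge0$. Hence $y^T(K+\beta I)y\le\frac32\varrho=\frac34\beta\|y\|^2$, and $y$ is a witness.

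**Step 3: halving for $K$.** We use an implicit version of the averaged undamped heavy-ball iteration (cf. Marumo & Takeda, 2024). Let

$$Q(y):=\tfrac12y^TKy-v^Ty,\qquad J:=\big\lceil16+8\sqrt{\beta/\gamma}\,\big\rceil,\qquad y_0=d_0=0 .$$

For $j=0,\dots,J-1$, use one product and Steps 1–2 to solve

$$(K+\beta I)d_{j+1}=\beta d_j-\nabla Q(y_j)$$

with total residual at most $J^{-1/2}$, and set $y_{j+1}:=y_j+d_{j+1}$. Equivalently,

$$\beta(d_{j+1}-d_j)+\nabla Q(y_{j+1})=e_j,\qquad\|e_j\|\le J^{-1/2}. \tag{11}$$

Estimate the Rayleigh quotients of $K$ at $d_{j+1}$ and $y_{j+1}$, when these are nonzero, within $\gamma/4$. An estimate at most $3\gamma/4$ identifies a witness. If none is found, both vectors satisfy $y^TKy\ge\frac\gamma2\|y\|^2$.

In that case (11) gives

$$\begin{aligned}Q(y_{j+1})-Q(y_j)&=\nabla Q(y_{j+1})^Td_{j+1}-\tfrac12d_{j+1}^TKd_{j+1}\\&\le\|e_j\|\|d_{j+1}\|-\tfrac\gamma4\|d_{j+1}\|^2-\tfrac\beta2\big(\|d_{j+1}\|^2-\|d_j\|^2\big)\\&\le\frac1{\gamma J}-\tfrac\beta2\big(\|d_{j+1}\|^2-\|d_j\|^2\big).\end{aligned}$$

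Summing yields $Q(y_j)+\frac\beta2\|d_j\|^2\le1/\gamma$. Also $Q(y_j)\ge\frac\gamma4\|y_j\|^2-\|y_j\|\ge-1/\gamma$. Therefore

$$\beta\|d_j\|\le2\sqrt{\beta/\gamma}\le J/4 .$$

For $\bar y:=\frac1J\sum_{j=1}^Jy_j$, averaging (11) gives

$$\|K\bar y-v\|\le J^{-1/2}+\beta\|d_J\|/J\le1/2 .$$

By (11), each right-hand side $\beta d_j-\nabla Q(y_j)$ has norm at most $3J/4+1\le J$. Each of the $J$ systems thus costs $O(N\log J)$ calls in expectation.

Applying Step 1 to this halving routine defines `Solve`. Its expected cost is $O(NJ\log J\,\log(1/\zeta))$. The claim follows from $NJ=O(N+N^{3/4}\gamma^{-1/2})$ and $\log J=O(\log(1/\zeta))$. ∎

### A.5 Proof of Lemma 3.8

Suppose that $j\ge1$ groups are live. Clearly $j\le|\mathcal G|$, so assume $\inf f>-\infty$. For $\bar\xi:=\bar z-\bar x$ and every live group,

$$\|[\bar\xi]_g\|=\min\{\|[\bar z]_g\|,\lambda_g\}\ge\lambda_g-R\ge3\lambda/4 .$$

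Since $\bar\xi=\Gamma(\bar z)-\nabla f(\bar x)$ and $\delta\le\lambda/4$, we obtain $\|\nabla f(\bar x)\|\ge\lambda\sqrt j/2$. Smoothness and $r\ge0$ give

$$\|\nabla f(\bar x)\|^2\le2L(f(\bar x)-\inf f)\le2L(\psi(x_0)-\inf f).$$

Hence $j\le8L(\psi(x_0)-\inf f)/\lambda^2$. ∎

### A.6 Proof of Theorem 3.9

Normalize $L=1/2$. The condition on $\varepsilon$ is then exactly $\gamma\le1/4$. Call iteration $k$ *nonterminal* if it produces $z_{k+1}$ with $\|\Gamma(z_{k+1})\|>\varepsilon$. We claim that every such iteration satisfies

$$V(z_k)-V(z_{k+1})\ge\frac{\gamma\delta}{20}\max\{\delta,\|z_{k+1}-z_k\|\}. \tag{12}$$

We argue by induction. Lemma A.1 gives $V(z_1)\le\psi(x_0)$. If (12) holds for the earlier iterations, every anchor so far satisfies the hypotheses of Lemma 3.8. Hence $|\mathcal I^{\tt HS}|\le p$. Under Option II we also have $\dim\mathcal L\le g_{\max}p_\star\le p$.

**Case 1: a proximal gradient step.** Here $z_{k+1}-z_k=-\Gamma(z_k)$ and $\|\Gamma(z_k)\|>\delta$. By Lemma A.1,

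$$V(z_{k+1})\le\psi(x_k)=V(z_k)-\tfrac19\|\Gamma(z_k)\|^2,$$

which implies (12).

**Case 2: a half-space step.** Since $\Pi c=0$, $\|\Gamma(z_k)\|\le\delta$ and $\|A\|\le1$, every vector in (4) has norm at most one. Lemma 3.7 therefore applies under Option I, and $W$ is adequate under both options.

If $\chi(w_k)\le4\gamma\delta$, Lemma 3.4 gives $\|\Gamma(z_{k+1})\|\le7\gamma\delta<\varepsilon$. So in a nonterminal iteration, Lemma 3.5 forces $q(w_k)\le-\gamma\delta^2/4$. Lemma 3.4 then gives

$$V(z_{k+1})\le V(z_k)-\gamma\delta^2/8,\qquad\|z_{k+1}-z_k\|\le\tfrac52\delta,$$

and (12) follows.

**Counting.** Since $V\ge\inf\psi$, the total decrease is at most $\Delta$. Put

$$M:=\frac{20\Delta}{\gamma\delta^2}=\frac{5120\sqrt{p\bar\rho}\,\Delta}{\varepsilon^{3/2}} .$$

By (12), there are at most $M$ nonterminal iterations, and their total length is at most $M\delta$. Consecutive anchors are more than $p\delta$ apart and are joined by nonterminal iterations. Hence there are at most $1+M/p$ anchors. These bounds hold for every realization of the samples.

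Under Option I, an anchor requires at most $p$ calls to `Solve` and $O(p)$ products. An iteration requires at most one further solve, one further product for $\tilde A$, and $O(1)$ full gradients. In total there are $O(M+p)=O(M_\varepsilon)$ such operations. Lemma 3.7 bounds the conditional expected cost of each one. Substituting (3), and using $\log(1/\zeta)=O(\log(L^2/(\bar\rho\varepsilon)))$, proves (i).

Under Option II, $E=\mathcal L$. An anchor requires at most $p$ products, and an iteration requires $O(1)$ full gradients. This proves (ii).

In both cases the output is $\varepsilon$-stationary because $\Gamma(z_k)\in\partial\psi(x_k)$. Under the final restriction on $\varepsilon$, we have $p\le\sqrt{p\bar\rho}\,\Delta\varepsilon^{-3/2}$ and $N\le N^{3/4}L^{1/2}(p\bar\rho\varepsilon)^{-1/4}$, which gives (6). ∎

### A.7 Proof of Theorem 3.10

We use two lower bounds for randomized methods that seek $\|\nabla F(y)\|\le\varepsilon$. Both concern finite sums of arbitrary dimension that satisfy Assumption 3.1 and $F(0)-\inf F\le\Delta$.

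- **Peng et al. (2026, Theorem 3.1 and Corollary 3.2).** If $N$ and $L\Delta/\varepsilon^2$ exceed universal constants, then success with a sufficiently small fixed failure probability requires $\Omega(N+\sqrt NL\Delta/\varepsilon^2)$ calls.
- **Zhou (2026, Theorem 4).** Suppose also that $\nabla^2F$ is $\rho$-Lipschitz. If $L^2/(N\rho\varepsilon)$ and $\sqrt\rho\,\Delta\varepsilon^{-3/2}$ exceed universal constants, then success with probability $2/3$ requires $\Omega(N^{3/4}L^{1/2}\rho^{1/4}\Delta\varepsilon^{-7/4})$ calls. As stated in Section 2.2 of that paper, the bound holds for the gradient condition alone.

Take such a sum $F=\frac1N\sum_iF_i$ with constants $L/2$ and $\Delta/2$, and with $\rho/2$ in part (ii). Add one scalar variable, write $x=(y,\tau)$, and place all variables in one group. With $a:=2\lambda/L$, define

$$f_i(x):=F_i(y)+\frac L4(\tau-\tau_0)^2-\lambda\sqrt{\|x\|^2+a^2},\qquad x_0:=(0,\tau_0).$$

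Along any unit-speed line, the square root has the form $\sqrt{s^2+\alpha^2}$ with $\alpha\ge a$. Its second and third derivatives are bounded by $1/a$ and $1/a^2$. The norm of a symmetric multilinear form on Euclidean space is attained on the diagonal. So the last term of $f_i$ has an $(L/2)$-Lipschitz gradient and an $(L^2/(4\lambda))$-Lipschitz Hessian. Assumption 3.1 follows, and so does Assumption 3.3 in part (ii).

Now

$$\psi(x)=F(y)+\frac L4(\tau-\tau_0)^2+\omega(x),\qquad\omega(x):=\lambda\|x\|-\lambda\sqrt{\|x\|^2+a^2}\in[-\lambda a,0].$$

For $x\ne0$, we have $|\omega(x)|\le\lambda a^2/(2\|x\|)$ and $\|\nabla\omega(x)\|\le\lambda a^2/(2\|x\|^2)$. Choose $\tau_0$, independently of $F$, so large that

$$\frac{L\tau_0^2}{16}\ge\lambda a,\qquad\frac{\lambda a^2}{\tau_0}\le\frac\Delta2,\qquad\frac{L\tau_0}{4}>\varepsilon+2\lambda,\qquad\frac{2\lambda a^2}{\tau_0^2}\le\varepsilon .$$

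If $|\tau-\tau_0|\ge\tau_0/2$, then $\psi(x)\ge F(y)$, and the $\tau$-component of every subgradient exceeds $\varepsilon$ in absolute value. Otherwise $\|x\|\ge\tau_0/2$, so $\psi(x)\ge F(y)-\Delta/2$ and $\|\nabla\omega(x)\|\le\varepsilon$.

Since $\psi(x_0)\le F(0)$, Assumption 3.2 holds. Moreover, every $\varepsilon$-stationary point of $\psi$ satisfies $\|\nabla F(y)\|\le2\varepsilon$. One oracle call for $f_i$ is simulated by one call for $F_i$. Applying the two cited bounds with tolerance $2\varepsilon$ proves the theorem. ∎
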